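# A SHORT PROOF OF THE GLOBAL SOLUTION OF THE BLOCK CIRCULANT TOTAL LEAST SQUARES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Ben-Tal showed that a structured total least squares (STLS) problem whose matrix is block circulant with $N$ blocks splits into $N$ unstructured total least squares (TLS) problems. If each of these satisfies the usual singular value gap condition, their algorithm returns a global solution, which is real for real data. We give a short, self-contained proof of this theorem. The elementary solution of one TLS problem applies Bessel's inequality to one unit vector. The same inequality, applied to $N$ orthonormal vectors, solves the structured problem. Neither block diagonalization nor a low rank approximation theorem is used. The proof also shows that the gap conditions are necessary and sufficient for unique solvability over the complex field. Elementary block circulant matrices are treated as well, under the corresponding gap conditions.

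**Key words.** structured total least squares, block circulant matrices, Bessel's inequality

**AMS subject classifications.** 65F20, 65T50

## 1. Introduction.

When all the data of an overdetermined system $Ax\approx b$ are noisy, the total least squares (TLS) method minimizes $\|\Delta A\|^2+\|\Delta b\|^2$ subject to $(A-\Delta A)x=b-\Delta b$. Under a gap condition on singular values, the solution can be read from the singular value decomposition (SVD) of $(A,b)$ [1, 2]. In the structured TLS (STLS) problem, $\Delta A$ must also share a linear structure with $A$. For most structures no explicit solution is known.

Beck and Ben-Tal [3] found explicit solutions for the *block circulant* (BC) structure

$$
A=\mathcal C(A_0,\dots,A_{N-1})=\begin{pmatrix}A_0&A_1&\cdots&A_{N-1}\\ A_{N-1}&A_0&\cdots&A_{N-2}\\ \vdots&\vdots&&\vdots\\ A_1&A_2&\cdots&A_0\end{pmatrix},
$$

where the blocks are $m\times n$ with $m>n$, and for the *elementary block circulant* (EBC) structure $\mathcal C(A_0,A_1,\dots,A_1)$. Their main result [3, section 4.1 and Theorem 4.1] has three parts. First, the BC problem decomposes under the discrete Fourier transform (DFT) into $N$ TLS problems. Second, if each of these satisfies the gap condition, then $N$ small SVDs yield a global solution. Third, this solution is real when the data are real.

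In this paper we prove all three parts from one form of Bessel's inequality. The idea is to list the free entries of $\Delta A$ and $\Delta b$ side by side in a single *unstructured* matrix $D$. For any fixed $x$, the consistency equation prescribes the values of $D$ on $N$ orthonormal vectors. The smallest such $D$ is immediate, and its squared norm is a sum of $N$ Rayleigh quotients in independent variables.

The ingredients have a long history. The Rayleigh quotient form of TLS appears in [1]. Eliminating the perturbation for fixed $x$ is variable projection [4]. Writing the STLS constraint as a linear equation in the free parameters is also standard [5, 6, 7]. For regularized deblurring problems that can be fully diagonalized, decoupled sums of scalar quotients appear in [8, 9]. These works and [3] are the closest to our argument. The fact that a unique minimizer of a conjugation invariant problem is real is well known; see, e.g., [10, Remark 1.11]. The theorem and the algorithms below are due to Beck and Ben-Tal. Our contribution is the proof in which one lemma gives both the decomposition and the solution of its pieces.

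The paper is arranged in four further sections. Section 2 solves the unstructured problems. Section 3 proves the main theorem, using only subsection 2.1. Section 4 treats EBC matrices, and section 5 compares the proof with other approaches.

Norms are Frobenius or Euclidean, and $(y;\eta)$ denotes $y$ stacked above $\eta$. All variables are complex unless stated otherwise, and "optimal value" means infimum. For a matrix $M$ with $p$ columns, $\sigma_1(M)\ge\dots\ge\sigma_p(M)$ are the square roots of the eigenvalues of $M^*M$. Block indices are taken modulo $N$, and sums without limits run from $0$ to $N-1$. We put $\omega=e^{-2\pi\mathbf i/N}$. The only fact needed about the DFT is that the matrix $(\omega^{jk}/\sqrt N)_{j,k}$ is unitary, which follows by summing a geometric series.

## 2. The TLS method and Bessel's inequality.

### 2.1. One right-hand side.

**LEMMA 2.1.** *Let $C\in\mathbb C^{m\times p}$, let $q_1,\dots,q_r\in\mathbb C^p$ be orthonormal, and let $P=\sum_{j=1}^r q_jq_j^*$. Among the matrices $D$ with $Dq_j=Cq_j$ for all $j$, the unique one of least norm is $CP$. Its squared norm is $\sum_{j=1}^r\|Cq_j\|^2$.*

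*Proof.* The constraints say that $DP=CP$, and $D=CP$ satisfies them. For every such $D$, Pythagoras' theorem applied to each row gives $\|D\|^2=\|CP\|^2+\|D-CP\|^2$. Finally, $\|CP\|^2=\operatorname{Tr}(CPC^*)=\sum_{j=1}^r\|Cq_j\|^2$. ∎

For $A\in\mathbb C^{m\times n}$, $b\in\mathbb C^m$, and $\alpha>0$, consider the problem

$$
\mathrm{TLS}(A,b,\alpha):\qquad \min_{\Delta A,\Delta b,x}\ \|\Delta A\|^2+\alpha\|\Delta b\|^2\quad\text{subject to}\quad (A-\Delta A)x=b-\Delta b .
$$

Put $M=(A,\sqrt\alpha\,b)$, and let $v(x)$ be the vector $(x;-1/\sqrt\alpha)$ divided by its norm. The constraint reads $(\Delta A,\sqrt\alpha\,\Delta b)\,v(x)=Mv(x)$. By Lemma 2.1 with $r=1$, the unique best perturbation for a fixed $x$ is

$$
(\Delta A,\sqrt\alpha\,\Delta b)=Mv(x)v(x)^*,\qquad\text{with cost }\ \|Mv(x)\|^2. \tag{1}
$$

**LEMMA 2.2** (see [1]). *If $\sigma_n(A)>\sigma_{n+1}(M)$, then $\mathrm{TLS}(A,b,\alpha)$ has a unique optimal solution, and its value is $\sigma_{n+1}(M)^2$. If $w=(y;\eta)$, with $\eta\in\mathbb C$, is a unit right singular vector of $M$ for $\sigma_{n+1}(M)$, then this solution is*

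$$
x=-\frac{y}{\sqrt\alpha\,\eta},\qquad (\Delta A,\sqrt\alpha\,\Delta b)=Mww^*. \tag{2}
$$

*Proof.* Let $\sigma=\sigma_{n+1}(M)$, and let $S$ be the eigenspace of $M^*M$ for its smallest eigenvalue $\sigma^2$. Every unit vector $v$ satisfies $\|Mv\|\ge\sigma$, with equality exactly when $v\in S$. If the last entry of $v$ is zero, then $\|Mv\|\ge\sigma_n(A)>\sigma$. Hence taking the last entry is an injective linear map from $S\neq\{0\}$ to $\mathbb C$. Thus $S$ is the line through $w$, and it contains $(x;-1/\sqrt\alpha)$ for exactly one $x$. Now apply (1). ∎

Formula (2) is Algorithm TLS of [3]. (The perturbation printed there has a transpose for the conjugate transpose and a factor $\sqrt\alpha$ for $1/\sqrt\alpha$. We read these as misprints.)

### 2.2. Several right-hand sides.

This subsection is needed only for EBC matrices. Let $\mathrm{MTLS}(A,B,\alpha)$ be the multidimensional TLS problem, in which $b$ and $x$ are replaced by $B\in\mathbb C^{m\times d}$ and $X\in\mathbb C^{n\times d}$. Put $M=(A,\sqrt\alpha\,B)$ and $\sigma_i=\sigma_i(M)$. Choose orthonormal vectors $w_1,\dots,w_{n+d}$ with $M^*Mw_i=\sigma_i^2w_i$. Write $W=(w_{n+1},\dots,w_{n+d})=(W_1;W_2)$, where $W_2$ is $d\times d$.

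**LEMMA 2.3** (see [2]). *If $\sigma_n(A)>\sigma_{n+1}(M)$, then $\mathrm{MTLS}(A,B,\alpha)$ has the unique optimal solution*

$$
X=-\frac1{\sqrt\alpha}W_1W_2^{-1},\qquad(\Delta A,\sqrt\alpha\,\Delta B)=MWW^*. \tag{3}
$$

*Proof.* Let $S$ be the span of all $w_i$ with $\sigma_i\le\sigma_{n+1}$, so that $\dim S\ge d$. Unit vectors $v\in S$ satisfy $\|Mv\|\le\sigma_{n+1}<\sigma_n(A)$, so taking the last $d$ entries is injective on $S$. It follows that $\dim S=d$, that $\sigma_n>\sigma_{n+1}$, and that $W_2$ is invertible. Hence the range $S(X)$ of $(X;-I/\sqrt\alpha)$ equals $S$ exactly for the $X$ in (3).

For any $X$, let $P$ be the orthogonal projector onto $S(X)$. The constraint says that $(\Delta A,\sqrt\alpha\,\Delta B)$ agrees with $M$ on $S(X)$. By Lemma 2.1 the unique best choice is $MP$. We finish with Ky Fan's argument [11]. The numbers $t_i=\|Pw_i\|^2$ lie in $[0,1]$ and sum to $d$, so

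$$
\|MP\|^2=\sum_{i=1}^{n+d}\sigma_i^2t_i=\sum_{i>n}\sigma_i^2+\sum_{i\le n}(\sigma_i^2-\sigma_{n+1}^2)t_i+\sum_{i>n}(\sigma_{n+1}^2-\sigma_i^2)(1-t_i).
$$

The last two sums have nonnegative terms, and both vanish if $S(X)=S$. Conversely, if they vanish, then $t_1=\dots=t_n=0$, so $S(X)=S$ and $P=WW^*$. ∎

## 3. STLS with block circulant matrices.

### 3.1. The algorithm and its proof.

Let $A=\mathcal C(A_0,\dots,A_{N-1})$ and $b=(b_0;\dots;b_{N-1})$, where $A_k\in\mathbb C^{m\times n}$ and $b_k\in\mathbb C^m$. Partition $\Delta b$ and $x$ into $N$ blocks as well. The STLS problem is

$$
\begin{array}{ll}\min&\|\Delta A\|^2+\|\Delta b\|^2\\ \text{subject to}&(A-\Delta A)x=b-\Delta b,\\ &\Delta A=\mathcal C(\Delta A_0,\dots,\Delta A_{N-1}).\end{array}\tag{4}
$$

The DFT components of the data, and their augmented matrices, are

$$
F_j=\sum_k\omega^{jk}A_k,\qquad f_j=\sum_k\omega^{-jk}b_k,\qquad M_j=\Big(F_j,\ \frac{f_j}{\sqrt N}\Big).
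$$

**Algorithm BCTLS** (see [3]).

1. For each $j$, compute a solution $(G_j,c_j,z_j)$ of $\mathrm{TLS}(F_j,f_j,1/N)$ by (2).
2. Return the triple $(\Delta A,\Delta b,x)$ with blocks

$$
\Delta A_k=\frac1N\sum_j\omega^{-jk}G_j,\qquad \Delta b_k=\frac1N\sum_j\omega^{jk}c_j,\qquad x_k=\frac1N\sum_j\omega^{jk}z_j. \tag{5}
$$

*Remark.* Step 1 presupposes the gap conditions [3, (15)]:

$$
\sigma_n(F_j)>\sigma_{n+1}(M_j),\qquad 0\le j\le N-1. \tag{6}
$$

**THEOREM 3.1.** *Let $A$ and $b$ be as above.*

1. *The optimal value of (4) is the sum of the optimal values of the $N$ problems $\mathrm{TLS}(F_j,f_j,1/N)$. The optimal solutions of (4) are exactly the triples assembled by (5) from optimal solutions of these problems.*
2. *If (6) holds, then Algorithm BCTLS returns the unique optimal solution of (4), and its value is $\sum_j\sigma_{n+1}(M_j)^2$.*
3. *If (6) holds and $A,b$ are real, then the returned $\Delta A,\Delta b,x$ are real. In particular, they also solve (4) over the real field.*

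*Proof.* 1. Define the $m\times N(n+1)$ matrices $C=(C_0,\dots,C_{N-1})$ and $D=(D_0,\dots,D_{N-1})$ by

$$
C_k=(\sqrt N A_k,\ b_{-k}),\qquad D_k=(\sqrt N\,\Delta A_k,\ \Delta b_{-k}).
$$

Then $D$ ranges over all matrices of its size, and the objective of (4) is $\|D\|^2$.

Fix $x$, or equivalently the vectors $z_j=\sum_k\omega^{-jk}x_k$. The $i$th block of the consistency equation is

$$
\sum_k(A_k-\Delta A_k)x_{i+k}=b_i-\Delta b_i .
$$

Multiply by $\omega^{-ij}$ and sum over $i$, writing $i=-k$ on the right. Since the matrix $(\omega^{-ij})$ is invertible, we obtain the equivalent system

$$
\sum_k\omega^{jk}(A_k-\Delta A_k)z_j=\sum_k\omega^{jk}(b_{-k}-\Delta b_{-k}),\qquad 0\le j\le N-1. \tag{7}
$$

This says that $Dq_j=Cq_j$ for all $j$, where

$$
v_j=\frac{(z_j;-\sqrt N)}{\sqrt{\|z_j\|^2+N}},\qquad q_j=\frac1{\sqrt N}\big(v_j;\ \omega^{j}v_j;\ \dots;\ \omega^{(N-1)j}v_j\big).
$$

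The $q_j$ are orthonormal, because $q_j^*q_l=\frac1N\sum_k\omega^{(l-j)k}\,v_j^*v_l$. Also, $Cq_j=M_jv_j$ by the definition of $M_j$. By Lemma 2.1, the unique best perturbation for this $x$ is $D=\sum_jM_jv_jq_j^*$, that is,

$$
D_k=\frac1{\sqrt N}\sum_j\omega^{-jk}M_jv_jv_j^*,\qquad\text{with cost }\ \sum_j\|M_jv_j\|^2. \tag{8}
$$

By (1), $(G_j,c_j/\sqrt N)=M_jv_jv_j^*$ is the best perturbation for $z_j$ in the $j$th TLS problem, and $\|M_jv_j\|^2$ is its cost. So (8) is the assembly formula (5), and the costs add. As the $z_j$ vary independently, the claim follows.

2. Apply Lemma 2.2 to each of the $N$ problems in part 1.

3. For real data, complex conjugation preserves the feasible set and the objective of (4). The unique optimal solution therefore equals its conjugate. ∎

*Remark.* Formula (8) also describes what happens without (6). Let $S_j$ be the eigenspace of $M_j^*M_j$ for its smallest eigenvalue. Up to a scalar of modulus one, $v_j$ ranges over the unit vectors with nonzero last entry, and these are dense in the sphere. So the optimal value of (4) is always $\sum_j\sigma_{n+1}(M_j)^2$, and the optimal $x$ form the possibly empty affine set

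$$
\{x:\ (z_j;-\sqrt N)\in S_j\ \text{ for all } j\}.
$$

If (6) fails for some $j$, then some unit vector $y$ satisfies $\|F_jy\|\le\sigma_{n+1}(M_j)$. Then $(y;0)\in S_j$, so the affine set is empty or contains a line. Thus (6) is also necessary for unique solvability.

For real data, the affine set is invariant under conjugation, so it contains $\operatorname{Re}x$ whenever it contains $x$. The best perturbation for a real $x$ is unique and hence real. A real optimal solution therefore exists whenever a complex one does, even if (6) fails.

### 3.2. An illustration.

Take $N=2$, $m=2$, $n=1$, and

$$
A_0=\begin{pmatrix}4\\2\end{pmatrix},\quad A_1=\begin{pmatrix}2\\1\end{pmatrix},\quad b_0=\begin{pmatrix}4\\-4\end{pmatrix},\quad b_1=\begin{pmatrix}2\\-2\end{pmatrix}.
$$

Then

$$
M_1=\begin{pmatrix}2&\sqrt2\\1&-\sqrt2\end{pmatrix},\qquad M_0=3M_1 .
$$

The rows of $M_1$ are orthogonal, so its squared singular values are $6$ and $3$. Those of $M_0$ are $54$ and $27$. Condition (6) holds, since $\|F_1\|^2=5>3$ and $\|F_0\|^2=45>27$. Both $S_0$ and $S_1$ are spanned by $(1;-\sqrt2)$. Hence $z_0=z_1=1$, and

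$$
x=\begin{pmatrix}1\\0\end{pmatrix},\quad \Delta A_0=\begin{pmatrix}0\\2\end{pmatrix},\quad \Delta A_1=\begin{pmatrix}0\\1\end{pmatrix},\quad \Delta b_0=\begin{pmatrix}0\\-4\end{pmatrix},\quad \Delta b_1=\begin{pmatrix}0\\-2\end{pmatrix}.
$$

The cost is $2(4+1)+16+4=30=27+3$, as the theorem asserts.

## 4. STLS with elementary block circulant matrices.

Let $N\ge2$ and $A=\mathcal C(A_0,A_1,\dots,A_1)$. The *EBC problem* is (4) with the added requirement $\Delta A_1=\dots=\Delta A_{N-1}$. Here we keep the invertible change of variables of [3, section 5]:

$$
G_0=\Delta A_0+(N-1)\Delta A_1,\qquad G_1=\Delta A_0-\Delta A_1,
$$

$$
c_j=\sum_k\omega^{-jk}\Delta b_k,\qquad z_j=\sum_k\omega^{-jk}x_k .
$$

Since $\sum_{k=1}^{N-1}\omega^{jk}=-1$ for $j\ne0$, system (7) becomes

$$
(F_0-G_0)z_0=f_0-c_0,\qquad (F_1-G_1)z_j=f_j-c_j\quad(1\le j\le N-1). \tag{9}
$$

Expanding the squares gives

$$
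\|G_0\|^2+(N-1)\|G_1\|^2=N\|\Delta A_0\|^2+N(N-1)\|\Delta A_1\|^2=\|\Delta A\|^2,
$$

and unitarity gives $\sum_j\|c_j\|^2=N\|\Delta b\|^2$. With $\beta=1/(N(N-1))$, the objective is therefore

$$
\Big(\|G_0\|^2+\frac1N\|c_0\|^2\Big)+(N-1)\Big(\|G_1\|^2+\beta\sum_{j=1}^{N-1}\|c_j\|^2\Big). \tag{10}
$$

By (9) and (10), the EBC problem separates into $\mathrm{TLS}(F_0,f_0,1/N)$ and $\mathrm{MTLS}(F_1,B,\beta)$, where $B=(f_1,\dots,f_{N-1})$.

**Algorithm EBCTLS** (see [3]).

1. Solve $\mathrm{TLS}(F_0,f_0,1/N)$ by (2), obtaining $(G_0,c_0,z_0)$.
2. Solve $\mathrm{MTLS}(F_1,B,\beta)$ by (3), obtaining $G_1$, $(c_1,\dots,c_{N-1})$, and $(z_1,\dots,z_{N-1})$.
3. Set $G_j=G_1$ for $j\ge2$ and return (5).

**THEOREM 4.1.** *If $\sigma_n(F_0)>\sigma_{n+1}(M_0)$ and $\sigma_n(F_1)>\sigma_{n+1}\big((F_1,\sqrt\beta\,B)\big)$, then Algorithm EBCTLS returns the unique optimal solution of the EBC problem. This solution is real if $A$ and $b$ are real.*

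*Proof.* By Lemmas 2.2 and 2.3, steps 1 and 2 give the unique optimal solutions of the two separated problems. Step 3 inverts the change of variables. For real data the conjugate of the output is also optimal, so it equals the output. ∎

## 5. Comparison with other proofs.

We compare the proof of Theorem 3.1 with three other approaches.

1. *The original proof* [3]. The table lists what each argument requires.

| Task | In [3] | Here |
|---|---|---|
| Decomposition | Four lemmas on BC matrices and the DFT, and a trace computation | Equation (7) and Lemma 2.1 |
| Solution of the small problems | The TLS theorem, quoted | Lemma 2.1 again, and a Rayleigh quotient |
| Real output | Four claims, with paired conjugate SVDs and a split on the parity of $N$ | Uniqueness |

2. *Block diagonalization.* The shortest alternative that we know is the standard condensation of [3]. One shows that Fourier matrices carry BC matrices onto block diagonal ones, transforms both perturbations using unitary invariance, and invokes the TLS theorem in each block. Realness can then be obtained from uniqueness, as above. Related tensor approximation results follow this blockwise pattern [12, 13]. That route has two stages: a structure theorem for BC matrices, and the TLS theorem, usually derived from the Eckart–Young theorem. If the latter is proved directly, one needs the case $r=1$ of Lemma 2.1. Allowing $r=N$ adds nothing to the proof of that lemma, and it replaces both the structure theorem and the norm identities for the transformed perturbations.

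3. *Symmetry alone.* A uniquely determined SVD truncation inherits the unitary symmetries of a matrix [14]. One might therefore hope to drop the structure and truncate the augmented matrix $K=\mathcal C(C_0,\dots,C_{N-1})/\sqrt N$ to rank $Nn$. This does not prove the theorem. In subsection 3.2,

$$
K=\begin{pmatrix}2&1\\1&2\end{pmatrix}\otimes M_1
$$

has squared singular values $54,27,6,3$. Its truncation to rank two has squared error $9$, below the optimal value $30$. It is thus infeasible for (4), although (6) holds.
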